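# The Limits of Taking Turns Over Unreliable Multiaccess Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensing nodes that share a wireless channel can keep a sink updated by taking turns. In the scheme of Kaul and Yates, all $M$ nodes follow one rule: a turn ends at the first success or after $S$ attempts. We ask how close a common rule can come to the minimum age of information (AoI) when links differ in quality. Even with the best $S$, the worst-case ratio to the minimum is $\Theta(\sqrt M)$, and slotted ALOHA can be better by a factor of that order.

We then let a node space its attempts, measured in rounds, by any randomized function of the attempt counts of its current update and its previous $n-1$ updates. For such common rules, with equally weighted nodes in steady state, the optimal worst-case ratio in large networks is exactly
$$c_n=\frac{\Gamma(n)\Gamma(n+1)}{\Gamma(n+1/2)^2}.$$
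Here the network grows first, and the range of success probabilities then widens. The lower bound holds even if the rule is tuned to the network. It is attained by a rule that does not know the success probabilities. For $n=1$, that rule is also within $3/2$ of the minimum for every network size, all weights, and all success probabilities in $(0,1)$.

## I. Introduction

A monitoring network may connect hundreds of simple devices to one sink. Some links rarely lose a packet, while others lose most packets. It is convenient to give every device the same access rule, so that no link has to be measured or configured.

Kaul and Yates [1] studied such a rule, *scheduled access with feedback* (SF). Nodes take turns, and each may make up to $S$ attempts in a turn. They showed that $S=\infty$ is the best limit for identical links, and gave a three-node example in which a finite limit is better. They also showed that SF beats ALOHA by a factor of about $2e$ when all nodes must have the same AoI and the network is large relative to the spread of its link qualities. This leaves open how much tuning $S$ can achieve, and how much a better common rule could add.

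We answer both questions in the worst case. The table gives ratios to the AoI of an optimal scheduler that knows every link, for equally weighted nodes in steady state.

| Common rule, tuned to the network | Worst-case ratio |
|---|---|
| Fixed limit $S$ | $\Theta(\sqrt M)$ |
| Limit drawn independently in each turn | $2$ in large networks |
| Uses the attempt count of the current update | $c_1=4/\pi$ in large networks |
| Uses the attempt counts of $n$ updates | $c_n=1+\frac1{4n}+O(n^{-2})$ in large networks |

In the last three rows, a single rule attains the ratio without tuning.

Section II discusses related work, and Section III defines the model and the class of rules. Section IV treats fixed and random limits. Section V gives our main result, the lower bound $c_n$. Section VI gives the matching rule and its $3/2$ guarantee in finite networks. Section VII concludes, and the appendices contain the proofs.

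## II. Related Work

The closest works are [1] and that of Kadota et al. [2]. The latter gives the lower bound (2) below and a randomized policy within a factor $2$ of optimal. That policy uses the success probabilities, and $2$ is the best published guarantee we know that covers every network in this model. An age-based policy has a factor $4$ guarantee under general interference [3]. Whittle's index policy has been shown to be asymptotically optimal in a regime with many users and channels [4].

Round robin with $S=\infty$ is known to have no constant guarantee; see [2] and the discussion in [5], which treats hybrid ARQ. Theorem 1 shows that optimizing $S$ does not repair this, and finds the order of the loss. Unknown channels have been approached through learning [6], [7] and through scheduling with minimal channel knowledge [8]. We know of no earlier exact tradeoff between AoI and the number of updates that a rule remembers.

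Several of our tools are borrowed. Service in order of virtual time stamps comes from packet scheduling [9]. Lemma 1 uses Whittle's relaxation [10], which was applied to AoI in [2]. Spreading a scale parameter uniformly on a logarithmic axis is a classical device of minimax estimation [11]. The random limit in Theorem 2 is the known way to simulate a $\sqrt p$-coin with a $p$-coin [12]. Inequality (14) is a case of Wendel's inequality [13].

## III. Multiaccess Network Model

There are $M$ nodes, and time is slotted. A *policy* selects at most one node in each slot, using past outcomes and its own randomness. The selected node $i$ sends a fresh packet, which is decoded independently with probability $p_i\in(0,1)$. A decoded packet is an *update*. As in [1], feedback is immediate and has no overhead.

Let $A_i(t)$ be the age of node $i$ at the start of slot $t$, with $A_i(1)=1$. It returns to $1$ after an update and otherwise grows by $1$. For weights $\alpha_i>0$ summing to one, the network AoI is
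$$
\Delta=\frac12+\mathrm E\Big[\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\sum_i\alpha_iA_i(t)\Big]. \tag{1}
$$
The term $1/2$ accounts for growth within a slot. Equal weights $\alpha_i=1/M$ give the metric of [1]. Let $\Delta^*$ be the infimum of $\Delta$ over all policies, including those that know the $p_i$.

Define
$$
w_i=\frac1{p_i},\quad x_i=\sqrt{\alpha_iw_i},\quad W=\sum_ix_i,\quad Q=\sum_ix_i^2,\quad s_i=\frac{x_i}W,\quad H=\frac Q{W^2}.
$$
Then $1\le Q\le W^2$. With equal weights, $W^2=(\sum_i\sqrt{w_i})^2/M\ge M$. If also every $p_i\ge p_{\min}$, then $H\le\max_is_i\le1/(M\sqrt{p_{\min}})$.

**Lemma 1.** *Every network satisfies*
$$
2\Delta^*-1\ge W^2+1, \tag{2}
$$
$$
2\Delta^*-1\ge2\sqrt{W^4+Q^2}-W^2+\sum_i\alpha_i(1-s_i). \tag{3}
$$

The proof is in Appendix A.

### A. Rules with window $n$

To generalize SF, give each attempt a real-valued *stamp*, which plays the role of a round number. Each slot goes to the node whose next attempt has the smallest stamp.

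Fix a node. Let $X_m$ be the number of attempts needed for its $m$th update, and let $v_m$ be the stamp of the successful attempt. Under a *rule with window $n$*, the $k$th attempt after update $m-1$ has stamp
$$
v_{m-1}+\phi(k;X_{m-1},\dots,X_{m-n+1};U_m).
$$
Here $\phi\ge0$ is nondecreasing in $k$, and the $U_m$ are i.i.d. private random seeds. For $n=1$, no earlier count is used. The rule is *common* if all nodes use the same $\phi$.

SF is the common rule $\phi(k)=\lceil k/S\rceil$, with $\phi=1$ for $S=\infty$. Window $1$ also includes random limits, limits that change after each failed turn, skipped turns, and uniformly random selection of nodes.

The counts $X_m$ of node $i$ are i.i.d. geometric with mean $w_i$. Let $K_m=v_m-v_{m-1}$, and write $(X,K)$ for a generic pair. For node $i$, set
$$
a_i=\mathrm EK,\qquad b_i=\mathrm EK^2,\qquad\lambda_i=\frac{w_i}{a_i},\qquad\Lambda=\sum_j\lambda_j,\qquad\Lambda_{-i}=\Lambda-\lambda_i .
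$$
We require $0<a_i<\infty$ and evaluate rules in *steady state*. This means that the nodes' stamp processes are independent and stationary on the real line, and that service begins at stamp $0$. Ties between nodes then have probability zero. Under SF, the nodes take turns in a fixed cyclic order, as in [1].

Let $\xi_j(t)$ count the stamps of node $j$ in $(0,t]$, so that $\mathrm E\xi_j(t)=\lambda_jt$. After its first $n$ updates, the inter-update times of node $i$ form a stationary sequence with terms distributed as
$$
Z_i=X+\sum_{j\ne i}\xi_j(K), \tag{4}
$$
where $(X,K)$ is independent of the $\xi_j$, $j\neq i$.

Since $\xi_j(t)/t\to\lambda_j$, the sample mean of these times converges to $\mathrm EZ_i=\Lambda a_i$. By the ergodic theorem, their sample second moment converges to a variable with mean $\mathrm EZ_i^2$. An interval of length $Z$ contributes $Z(Z+1)/2$ to the sum of ages. Hence
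$$
\Delta=1+\sum_i\frac{\alpha_i\mathrm EZ_i^2}{2\Lambda a_i}\ \ge\ \sum_i\frac{\alpha_i\Lambda_{-i}^2b_i}{2\Lambda a_i}, \tag{5}
$$
where the inequality is Jensen's, conditioned on $K$.

## IV. Scheduled Access With a Limit on Attempts

Weights are equal in this section. Write $\Delta_{\rm SF}(S)$ for the AoI of SF, and $\Delta_{\rm ALOHA}$ for that of slotted ALOHA with the best attempt probabilities.

**Theorem 1.** *Every network has an $S$ with $\Delta_{\rm SF}(S)\le12\sqrt M\,\Delta^*$. For each $M\ge2$, there is a network in which every $S\in\{1,2,\dots,\infty\}$ gives*
$$
\Delta_{\rm SF}(S)\ge\frac{\lfloor\sqrt M\rfloor}{146}\,\Delta_{\rm ALOHA}\ge\frac{\lfloor\sqrt M\rfloor}{146}\,\Delta^*.
$$

The example has three link qualities. A small limit starves the worst link, while a large limit gives most slots to the intermediate links. The example does not conflict with the factor $2e$ in [1], because it has a wide spread of link qualities and does not require equal ages.

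Randomizing the limit removes the growth with $M$.

**Theorem 2.** *Suppose the limit is drawn independently in each turn from a distribution common to all nodes.*

*(a) Let a node end its turn with probability $1/(2k)$ after the $k$th failure in that turn. If all $p_i\ge p_{\min}$, then $\Delta\le(2+O(1/M))\Delta^*$, where the implied constant depends only on $p_{\min}$.*

*(b) For each $\varepsilon>0$, there is a $p\in(0,1)$ with the following property. For all large $M$, some network with success probabilities in $\{p,1/2\}$ has $\Delta\ge(2-\varepsilon)\Delta^*$ for every distribution of the limit.*

Appendix B proves both theorems.

## V. A Lower Bound for Common Rules

Independent turns make the number of rounds between updates geometric. A node that remembers its attempts can make this number more regular, but only up to a point.

**Theorem 3.** *For each $n\ge1$ and $\varepsilon>0$, there is a finite set $P\subset(0,1)$ with the following property. For all large $M$, there is a network with equal weights and success probabilities in $P$ on which every common rule with window $n$ has, in steady state,*
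$$\Delta\ge(c_n-\varepsilon)\Delta^*.$$
*The rule may be randomized and may depend on the whole network.*

The bound in (5) is essentially a product of two sums. One measures the length of a round, and the other measures the ages in rounds. The following lemma shows that they cannot both be small.

**Lemma 2.** *For each $n\ge1$ and $\varepsilon>0$, there are $q_1,\dots,q_J\in(0,1)$ with the following property. Let $K\ge0$ be any randomized function of $n$ i.i.d. geometric variables, and let $\mathrm E_j$ denote expectation when their parameter is $q_j$. If $0<\mathrm E_jK^2<\infty$ for all $j$, then*
$$
\Big(\frac1J\sum_j\frac1{\sqrt{q_j}\,\mathrm E_jK}\Big)\Big(\frac1J\sum_j\frac{\sqrt{q_j}\,\mathrm E_jK^2}{\mathrm E_jK}\Big)\ge c_n-\varepsilon. \tag{6}
$$

Appendix C proves the lemma and the theorem.

### A. Observations

To approach (2), a node should update at nearly constant intervals proportional to $p_i^{-1/2}$. A common rule must therefore use $K$ as an estimate of $p_i^{-1/2}$ from $n$ samples. The constant $c_n$ equals $\mathrm EG/(\mathrm E\sqrt G)^2$ for a gamma variable $G$ of shape $n$. It measures the irregularity that such an estimate must have when many scales of $p_i$ are present. The first values are
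$$c_1=\frac4\pi\approx1.273,\qquad c_2=\frac{32}{9\pi}\approx1.132,\qquad c_3=\frac{256}{75\pi}\approx1.086.$$

The set $P$ in the proof spreads over more scales as $\varepsilon$ decreases. The theorem makes no claim about a prescribed narrow range of link qualities. It also does not cover rules that use node identities, a global slot counter, other nodes' outcomes, or running estimates kept over the whole past.

## VI. The Square-Root Rule

The *square-root rule* $\mathrm{SR}_n$ gives node $i$ the function
$$
\phi=\sqrt{\frac{k+X_{m-1}+\dots+X_{m-n+1}}{n\alpha_i}}. \tag{7}
$$
It is deterministic and does not use the $p_i$. With equal weights it is a common rule, and the factor $\alpha_i$ may be dropped.

In that case, $\mathrm{SR}_1$ places the $k$th attempt $\sqrt k$ rounds after the last update. Successive rounds after an update therefore allow $1,3,5,\dots$ attempts, where SF allows $S,S,S,\dots$.

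**Theorem 4.** *For every $M$, all weights, and all $p_i\in(0,1)$,*
$$
\Delta(\mathrm{SR}_n)\le1+\tfrac12\big(c_nW^2+(4n+7)Q\big)\le\big(c_n+(4n+7)H\big)\Delta^*, \tag{8}
$$
$$
\Delta(\mathrm{SR}_1)-\tfrac12\le\tfrac32\big(\Delta^*-\tfrac12\big). \tag{9}
$$
*These bounds hold in steady state. They also hold when every node starts with $v_0=0$ and all remembered counts equal to $1$, with ties broken arbitrarily.*

The proof is in Appendix D and does not use Theorems 1–3. Inequality (9) gives the factor $3/2$ both for (1) and for the discrete age used in [2].

Since $c_n\to1$, (2) and (8) show that for equal weights and fixed $p_{\min}$,
$$
\Delta^*=(1+o(1))\,W^2/2\qquad(M\to\infty). \tag{10}
$$
Theorems 3 and 4 together give the exact tradeoff.

**Corollary.** *With equal weights, and with the infimum taken over common rules with window $n$ in steady state,*
$$
\lim_{p_{\min}\to0}\ \limsup_{M\to\infty}\ \sup_{p\in[p_{\min},1)^M}\ \inf_\phi\ \frac{\Delta}{\Delta^*}=c_n .
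$$

## VII. Conclusions

A common limit on attempts can lose a factor of order $\sqrt M$, however it is tuned. In large networks with equal weights, the best worst-case factor is $2$ for independent random limits and $c_n$ for common rules with window $n$. Within this class, a factor $1+\varepsilon$ requires a window of about $1/(4\varepsilon)$ updates, and such a window suffices.

Over all finite networks, the worst-case ratio of $\mathrm{SR}_1$ lies between $4/\pi$ and $3/2$. We have not determined its exact value.

## Appendix A: Proof of Lemma 1

Fix a node and drop its index. Let $u(t)$ indicate that it is selected in slot $t$. Put
$$\mu=W^2/\alpha\geq 1,\qquad\gamma=\sqrt{w(\mu+w-1)},\qquad z=\gamma-w\ge0.$$
Define $d(A)=2w+(2z+1-2A)_+$ and $h(A)=\sum_{k=1}^{A-1}d(k)$. Since $\sum_{k=1}^m(2z+1-2k)=m(2z-m)\le z^2$, we have $h(A+1)\le2wA+z^2$.

We claim that, conditionally on the past and on $u(t)$,
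$$
2A(t)+\mu u(t)+\mathrm E\big[h(A(t+1))-h(A(t))\big]\ge2\gamma+1. \tag{11}
$$
For $u=0$, the left side is $2A+d(A)\ge2\gamma+1$. For $u=1$, it is
$$2A+\mu+d(A)-h(A+1)/w\ge\mu+2w-z^2/w=2\gamma+1.$$

It suffices to consider the event on which the limsup in (1) is finite. There $\sum_{t\le N}A(t)=O(N)$. Since $A(N)^2\le2\sum_{t\le N}A(t)$, it follows that $A(N)=O(\sqrt N)$ and $\sum_tA(t)^2/t^2<\infty$.

The martingale strong law [14, Thm. 2.18] says that averages of martingale differences tend to zero almost surely on the event that their conditional variances $\sigma_t^2$ satisfy $\sum_t\sigma_t^2/t^2<\infty$. The centered increments of $h(A(t))$ have $\sigma_t^2=O(A(t)^2)$. Summing (11) therefore gives
$$\liminf_{N\to\infty}\frac1N\sum_{t\le N}\big(2A(t)+\mu u(t)\big)\ge2\gamma+1.$$
Multiply by $\alpha_i$, sum over nodes, and use $\sum_iu_i(t)\le1$. This yields
$$2\Delta^*-1\ge2\sum_ix_i\sqrt{W^2+x_i^2-\alpha_i}+1-W^2.$$

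Since $x_i^2\ge\alpha_i$, we obtain (2). For the same reason,
$$\sqrt{W^2+x_i^2-\alpha_i}\ge\sqrt{W^2+x_i^2}-\frac{\alpha_i}{2W}.$$
The triangle inequality for the vectors $(x_iW,x_i^2)$ gives $\sum_ix_i\sqrt{W^2+x_i^2}\ge\sqrt{W^4+Q^2}$. This proves (3). ∎

## Appendix B: Proofs of Theorems 1 and 2

With a fixed or an independently drawn limit, the turns of node $i$ are i.i.d. Let $r_i$ be the probability that a turn ends in an update. Then $K$ is geometric, with $a_i=1/r_i$ and $b_i=(2-r_i)/r_i^2$. The mean turn length is $\lambda_i=r_iw_i$. For integer $k$, $\xi_j(k)$ is a sum of $k$ turn lengths.

**Theorem 1, upper bound.** A turn length $L=\min(X,S)$ satisfies $\Pr(L\ge k+l-1)\le\Pr(L\ge k)\Pr(L\ge l)$. Summing over $k,l\ge1$ gives $\mathrm EL^2\le2(\mathrm EL)^2$. Minkowski's inequality in (4) then gives
$$\|Z_i\|_2\le\sqrt2\,w_i+\sqrt2\,\Lambda_{-i}\sqrt{b_i}\le2\Lambda/r_i=2\,\mathrm EZ_i.$$
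By (5),
$$
\frac{\Lambda}{2M}\sum_i\frac1{r_i}\le\Delta_{\rm SF}(S)-1\le\frac{2\Lambda}M\sum_i\frac1{r_i}. \tag{12}
$$

Take $S=\lceil Q\rceil\le2W^2$, noting that $Q=\sum_iw_i/M$. From $(1-p_i)^S\le1/(1+p_iS)$ we get $1/r_i\le1+w_i/S$, so $\sum_i1/r_i\le2M$. Also,
$$\Lambda\le\sum_i\min(S,w_i)\le\sqrt S\sum_i\sqrt{w_i}\le\sqrt{2M}\,W^2.$$
Thus $\Delta_{\rm SF}(S)\le1+4\sqrt{2M}\,W^2$, which is at most $12\sqrt M\,\Delta^*$ by (2).

**Theorem 1, lower bound.** Let $k=\lfloor\sqrt M\rfloor$. Give one node $w_i=2M^2$, give $k$ nodes $w_i=2M$, and give the rest $w_i=2$. Then $\sum_i\sqrt{w_i}\le3\sqrt2M$, so $W^2\le18M$.

Put $S'=\min(S,2M)$. Each intermediate node has $\lambda_i\ge2M(1-e^{-S'/(2M)})\ge S'/2$. The worst node has $r_i\le S/(2M^2)$, so
$$\sum_i1/r_i\ge\max(M,2M^2/S)=2M^2/S'.$$
By (12), $\Delta_{\rm SF}(S)\ge kM/2$.

Now run ALOHA with attempt probabilities $s_i/2$. In each slot, node $i$ updates with probability $\gamma_i\ge p_is_i/4$. Its inter-update times are geometric, so its AoI is $1/2+1/\gamma_i$. Hence $\Delta_{\rm ALOHA}\le1/2+4W^2\le73M$. Finally, $\Delta^*\le\Delta_{\rm ALOHA}$, because a policy can simulate ALOHA and idle in collision slots. ∎

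**Theorem 2(a).** The limit satisfies $\Pr(S>k)=\prod_{l=1}^k(1-\frac1{2l})=\binom{2k}k4^{-k}$. Therefore
$$\lambda_i=\sum_{k\ge0}\binom{2k}k4^{-k}(1-p_i)^k=\sqrt{w_i}.$$
It follows that $a_i=\sqrt{w_i}$, $1\le b_i\le2w_i$, and $\Lambda=\sqrt M\,W\ge M$. A turn length of node $j$ has second moment at most $2w_j^2$. By (4),
$$\mathrm EZ_i^2\le2w_i^2+2\Lambda w_i\sqrt{2b_i}+\Lambda^2b_i+2a_i\sum_jw_j^2=(1+O(1/M))\Lambda^2b_i.$$
So (5) gives $\Delta\le1+(1+O(1/M))W^2$, and (2) completes the proof.

**Theorem 2(b).** Give $m=\lfloor M/2\rfloor$ nodes success probability $p$, and give the rest $1/2$. Let $r$ be the value of $r_i$ in the first group. Then $\Lambda\ge mr/p$. Since every $b_i/a_i=2/r_i-1\ge1$, we have $\sum_ib_i/a_i\ge2m/r$. Also, $\Lambda_{-i}\ge(1-1/m)\Lambda$.

Thus (5) gives $\Delta\ge(1-o(1))M/(4p)$, uniformly over distributions of the limit. By (10), $\Delta/\Delta^*\ge2/(1+\sqrt{2p})^2-o(1)$. Choose $p$ small. ∎

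## Appendix C: Proofs of Lemma 2 and Theorem 3

Write $\beta_n=\Gamma(n+1/2)/\Gamma(n)$ and $c=\sqrt{c_n}=\sqrt n/\beta_n$. Fix a small $\delta>0$. Constants in $O(\delta)$ depend only on $n$.

**Choice of the probabilities.** Let $f_\sigma(z)=z^{n+\sigma}e^{-z}/\Gamma(n)$. For $\sigma\in\{1/2,1\}$, the function $s\mapsto f_\sigma(e^s)$ is bounded and unimodal. Its integral is $\beta_n$ for $\sigma=1/2$ and $n$ for $\sigma=1$. Its Riemann sums, also after truncation to an interval, converge uniformly in the offset of the grid.

We can therefore choose a small $h>0$ and a large integer $\ell$ such that, with $\nu_j=\delta e^{-jh}$, every $t>0$ satisfies
$$
h\sum_{j\in\mathbb Z}f_{1/2}(\nu_jt)\le(1+\delta)\beta_n,\qquad
h\sum_{j\in\mathbb Z:\,|\ln(\nu_jt)|\le\ell h}f_1(\nu_jt)\ge\frac n{1+\delta}. \tag{13}
$$
Take $\ell$ large enough that also $\Pr(|\ln G|>\ell h)\le\delta^2$, where $G$ is gamma with shape $n$ and unit scale. Set
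$$N=\lceil1/\delta\rceil,\qquad J=4\ell N^2,\qquad q_j=1-e^{-\nu_j}\quad(1\le j\le J).$$
These choices do not depend on $K$.

**Reduction to exponential samples.** The ceiling of an exponential variable of rate $\nu_j$ is geometric with parameter $q_j$. We may thus regard $K$ as a randomized function of $n$ exponential samples, the same function for every $j$. Put
$$u_j=\sqrt{\nu_j}\,\mathrm E_jK,\qquad y_j=\sqrt{\nu_j\mathrm E_jK^2}\ge u_j,\qquad
\Pi=\Big(\frac1J\sum_j\frac1{u_j}\Big)\Big(\frac1J\sum_j\frac{y_j^2}{u_j}\Big).$$
Since $(1-\delta)\nu_j\le q_j\le\nu_j$, the left side of (6) is at least $\sqrt{1-\delta}\,\Pi$. It suffices to show that $\sqrt\Pi\ge c-O(\delta)$.

We may assume $\sqrt\Pi\le c$. Multiplying $K$ by a constant leaves $\Pi$ unchanged, so we may also assume that both factors equal $\sqrt\Pi$. Then
$$\sum_jy_j\le\sum_jy_j^2/u_j\le cJ.$$

**Comparison across scales.** Let $T$ be the sum of the exponential samples. Given $T=t$, the samples are uniform on a simplex, whatever the rate. Hence $\psi(t)=t^{-3/2}\mathrm E[K\mid T=t]$ does not depend on $j$. Under $\mathrm E_j$, the density of $T$ is $f_0(\nu_jt)/t$, and $\nu_jT$ is distributed as $G$.

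Cauchy–Schwarz gives
$$\sqrt n\,y_j\ge\mathrm E_j\big[\sqrt{\nu_j}K\sqrt{\nu_jT}\big]=\int_0^\infty\psi(t)f_1(\nu_jt)\,dt.$$
Applied on the event $|\ln(\nu_jT)|>\ell h$, it also gives
$$u_j\le\delta y_j+\int_{|\ln(\nu_jt)|\le\ell h}\psi(t)f_{1/2}(\nu_jt)\,dt.$$

For $0\le k\le N$, let $I_k=\{2\ell k+1,\dots,J-2\ell k\}$. The $N$ sets $I_{k-1}\setminus I_k$ are disjoint. We can therefore fix $k\ge1$ with
$$\sum_{j\in I_{k-1}\setminus I_k}y_j\le cJ/N\le c\delta J.$$
Note also that $|I_k|\ge(1-\delta)J$.

Let $\mathcal T$ be the set of $t$ with $|\ln(\nu_jt)|\le\ell h$ for some $j\in I_k$. For $t\in\mathcal T$, every index in the second sum of (13) belongs to $I_{k-1}$. Summing the two Cauchy–Schwarz bounds and using (13), we find
$$
\sum_{I_{k-1}}y_j\ge\frac{\sqrt n}{(1+\delta)h}\int_{\mathcal T}\psi,\qquad
\sum_{I_k}u_j\le\delta\sum_{I_k}y_j+\frac{(1+\delta)\beta_n}h\int_{\mathcal T}\psi .
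$$
Eliminating the integral, and using the choice of $k$ and $\sum_jy_j\le cJ$, gives
$$c\sum_{I_k}u_j\le\big(c\delta+(1+\delta)^2\big)\sum_{I_{k-1}}y_j\le\sum_{I_k}y_j+O(\delta)J.$$

**Completion of Lemma 2.** For $u>0$,
$$\frac{1+y^2}u=2c+2c(y-cu)+\frac{(1-cu)^2+(y-cu)^2}u.$$
Consequently,
$$2\sqrt\Pi=\frac1J\sum_{j=1}^J\frac{1+y_j^2}{u_j}\ge\frac{2c|I_k|}J+\frac{2c}J\sum_{I_k}(y_j-cu_j)\ge2c-O(\delta).$$
Taking $\delta$ small proves the lemma. ∎

**Theorem 3.** Apply Lemma 2 with $\varepsilon/2$. Let $P=\{q_1,\dots,q_J\}$ and $C=\sum_j\sqrt{q_j}$. Give success probability $q_j$ to $m_j=M\sqrt{q_j}/C+O(1)$ nodes, with $\sum_jm_j=M$. Then $W^2=(1+o(1))MJ^2/C^2$.

Under a common rule, nodes with equal success probabilities have equal $\lambda_i$. So $\Lambda_{-i}\ge(1-1/\min_jm_j)\Lambda$ for every such rule. If some $b_i$ is infinite, then so is $\Delta$. Otherwise, (5) and (6) give
$$
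\Delta\ge\frac{1-o(1)}{2M}\Big(\sum_j\frac{m_j}{q_j\mathrm E_jK}\Big)\Big(\sum_j\frac{m_j\mathrm E_jK^2}{\mathrm E_jK}\Big)\ge(1-o(1))\Big(c_n-\frac\varepsilon2\Big)\frac{W^2}2 .
$$
The $o(1)$ terms do not depend on the rule. Now apply (10). ∎

## Appendix D: Proof of Theorem 4

**Moments.** Let $Y_k$ be a sum of $k$ independent unit exponentials. Then $\mathrm EY_k^{1/2}=\beta_k=\Gamma(k+1/2)/\Gamma(k)$ and $\mathrm EY_k^{3/2}=(k+1/2)\beta_k$. Cauchy–Schwarz gives
$$k^2\le(k+1/2)\beta_k^2. \tag{14}$$
In particular, $c_n=n/\beta_n^2\le3/2$. It also follows that
$$k^{3/2}\le(k+1/4)\beta_k=\mathrm EY_k^{3/2}-\tfrac14\mathrm EY_k^{1/2}.$$
If $X$ is geometric with mean $w$ and independent of the exponentials, then $Y_X$ is exponential with mean $w$. Hence
$$
\mathrm EX^{3/2}\le\frac{3\sqrt\pi}4w^{3/2}-\frac{\sqrt\pi}8w^{1/2}. \tag{15}
$$

Under (7), $K=\sqrt{T/(n\alpha_i)}$, where $T$ is now the sum of the $n$ counts in the window. The variable $Y_T$ is gamma with shape $n$ and scale $w_i$. By Jensen's inequality, $\mathrm E\sqrt T\ge\mathrm E\sqrt{Y_T}=\beta_n\sqrt{w_i}$. Together with $a_i\le\sqrt{b_i}$, this gives
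$$
b_i=\frac{w_i}{\alpha_i},\qquad\lambda_i=\frac{\alpha_ib_i}{a_i},\qquad x_i\le\lambda_i\le\sqrt{c_n}\,x_i. \tag{16}
$$
With $\theta_i=\lambda_i/\Lambda$, equation (5) becomes
$$2(\Delta-1)=\sum_i\theta_i\,\mathrm EZ_i^2/b_i. \tag{17}$$

**Attempts by other nodes.** Let $g_1,\dots,g_X$ be the successive gaps between the stamps of node $j$ from one update to the next. Define $\kappa_j=a_j^{-1}\mathrm E\sum_{k=1}^X1/g_k$.

Suppose $(0,t]$ contains $R\ge1$ stamps of node $j$. The $R-1$ gaps between them sum to at most $t$, so Cauchy–Schwarz gives $(R-1)^2\le t\sum1/g$. Hence $R(R-1)\le\sum(t/g+1)$, where both sums run over these gaps.

A gap of length $g$ fits in $(0,t]$ when its left endpoint lies in a set of length $(t-g)_+$. By stationarity,
$$\mathrm E\big[\xi_j(t)(\xi_j(t)-1)\big]\le\frac1{a_j}\mathrm E\sum_{k=1}^X\frac{(t-g_k)_+(t+g_k)}{g_k}\le\kappa_jt^2.$$
Substituting in (4), and using $\mathrm EX^2=2w_i^2-w_i$ and (16), we obtain
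$$
\frac{\mathrm EZ_i^2}{b_i}\le2x_i^2-\alpha_i+2\Lambda_{-i}\frac{\mathrm E[XK]}{b_i}+\frac{\alpha_i\Lambda_{-i}}{\lambda_i}+\sum_{j\ne i}\kappa_j+\sum_{\substack{j,k\ne i\\ j\ne k}}\lambda_j\lambda_k. \tag{18}
$$

Let $B=T-X$ be the sum of the remembered counts. From (7), $1/g_k\le\sqrt{n\alpha_j}\,(\sqrt{B+k}+\sqrt{B+k-1})$ for all $k\ge1$. By concavity of the square root,
$$
\sum_{k=1}^X\frac1{g_k}\le2\sqrt{n\alpha_j}\int_B^{B+X}\sqrt u\,du. \tag{19}
$$

**Proof of (8).** The right side of (19) is at most $2\sqrt{n\alpha_j}\,X\sqrt T$. Cauchy–Schwarz and $\lambda_j\le\sqrt2\,x_j$ give
$$\kappa_j\le2\sqrt2\,n\lambda_jx_j\le4nx_j^2,\qquad\mathrm E[XK]/b_i\le\sqrt2\,x_i.$$
By (17) and (18),
$$2(\Delta-1)\le2Q+2\sqrt2\sum_i\lambda_ix_i+1+4nQ+\Lambda^2\le c_nW^2+(4n+7)Q.$$
The second inequality in (8) follows from (2).

**Proof of (9).** For $n=1$, we have $B=0$ and $K=\sqrt{X/\alpha_i}$. From (15) and (19),
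$$
\frac{2\,\mathrm E[XK]}{b_i}\le\frac{3\sqrt\pi}2x_i-\frac{\sqrt\pi}4\frac{\alpha_i}{x_i},\qquad
\kappa_j\le\sqrt\pi\,\lambda_jx_j-\frac{\sqrt\pi}6\frac{\lambda_j\alpha_j}{x_j}.
$$
Insert these bounds in (18). The terms with no explicit weight are increasing in the $\lambda_j$. Replacing $\lambda_j$ by its upper bound $2x_j/\sqrt\pi$ shows that they total at most
$$
\frac4\pi W^2+\Big(2-\frac4\pi\Big)Q+\Big(3-\frac8\pi\Big)x_i(W-x_i)\le F,
$$
where
$$F=\Big(\frac34+\frac2\pi\Big)W^2+\Big(2-\frac4\pi\Big)Q$$
and we used $x_i(W-x_i)\le W^2/4$.

Average the remaining terms with the weights $\theta_i$, using $\lambda_i\ge x_i$. They contribute at most
$$-\sum_i\alpha_i\theta_i+\Big(1-\frac{\sqrt\pi}4-\frac{\sqrt\pi}6\Big)\sum_i\alpha_i(1-\theta_i).$$
By (16), $1-\theta_i\le\frac2{\sqrt\pi}(1-s_i)$. Adding $1=\sum_i\alpha_i$ to (17) therefore gives
$$
2\Delta-1\le F+\Big(2-\frac{5\sqrt\pi}{12}\Big)\sum_i\alpha_i(1-\theta_i)\le F+\Big(\frac4{\sqrt\pi}-\frac56\Big)\sum_i\alpha_i(1-s_i).
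$$
The last coefficient is less than $1.43$. Also, $(9/4+2/\pi)^2+(2-4/\pi)^2<8.87<9$, so Cauchy–Schwarz gives $F+\frac32W^2\le3\sqrt{W^4+Q^2}$. Comparison with (3) yields $2\Delta-1\le\frac32(2\Delta^*-1)$.

**The fixed start.** A node's stamp process regenerates at every update after which its $n-1$ remembered counts all equal $1$. For $n=1$, this is every update. The cycle length has finite mean. It takes both values $\alpha_i^{-1/2}$ and $n\sqrt2\,\alpha_i^{-1/2}$ with positive probability, through the count sequences $(1)$ and $(n+1,1,\dots,1)$. It is therefore nonlattice. By the key renewal theorem, each stationary process is mixing, so their independent product is ergodic.

Fix $\eta>0$. In steady state, enlarge each interval $[v_{m-1},v_m]$ of node $i$ by $\eta$ at both ends. Let $Z_m^\eta$ be $X_m$ plus the number of other nodes' stamps in the enlarged interval. By ergodicity, the sample mean of $(Z_m^\eta)^2$ converges almost surely to
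$$\mathrm E\Big(X+\sum_{j\ne i}\xi_j(K+2\eta)\Big)^2.$$

With positive probability, every node regenerates in $(0,\eta]$. Given this event, the processes that follow the first such regenerations are independent copies of the fixed-start processes, with relative shifts smaller than $\eta$. Each fixed-start inter-update time is then at most the corresponding $Z_m^\eta$, however ties are broken.

Letting $\eta\downarrow0$ shows that, from the fixed start, the limsup of the sample second moment is almost surely at most $\mathrm EZ_i^2$. The sample mean still converges to $\Lambda a_i$ by the strong law. Hence the AoI from the fixed start is at most its steady-state value. ∎
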